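\documentclass{autart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}

\title{Passive Linearization of Robot Manipulators: Arbitrary Order with Damping and an Order Barrier without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks to what order, in the sense of a Taylor remainder, position and velocity feedback can make a manipulator respond linearly to an unmeasured torque while the robot remains passive. For a revolute manipulator with known parameters, every order is attainable if the prescribed linear dynamics have positive definite damping and nonnegative stiffness. For a mass--damper--spring model uniformly heavier than the robot, we obtain two sharp results that cover all causal controllers with finite small-signal gain and no initial energy reserve. If the damping is singular, the highest attainable order is three. If its least eigenvalue is $b>0$, the best constant in a remainder of order $\ell\ge3$ is $b^{1-\ell/3}\kappa^{-2\ell/3}$, up to constant factors, for large gain $\kappa$. For damped models, an adaptive version stays passive up to the energy of the initial parameter error and has the same order in the sense of certainty equivalence.
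\end{abstract}

\end{frontmatter}

\section{Introduction}

A robot that is guided by hand or used in teleoperation should respond to an applied torque like a chosen linear system \cite{Hogan}. It should also be passive, so that contact with a passive environment is stable \cite{ColgateHogan}. The configuration-dependent inertia obstructs the first requirement when neither the torque nor the acceleration is measured. Wang \cite{Wang} addressed this with differential-cascaded adaptive controllers, whose closed loop consists of linear dynamics and a remainder. The order of the remainder can be raised at will, which suggests an analogy with Taylor's theorem. The remainder is identified but not estimated in \cite{Wang}, and its decay with the order is a hypothesis in Theorems 2--5 of the sequel \cite{WangSequel}. Passivity at the interaction port is not examined in \cite{Wang}. It is natural to ask how far the expansion can be carried if the robot must stay passive.

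Several lines of work are close to this question. The passivity-based admittance controller in \cite{KimAdmittance} uses a force sensor and has an error proportional to the inverse gain. Passive mass shaping by force feedback is studied in \cite{Donaire}. Virtual couplings and mechanisms \cite{ColgateStanley,Larby} are passive by construction, but come with no remainder of prescribed order. Disturbance observers can be designed for polynomial disturbances of any degree \cite{KimRew}, with no passivity requirement. For scalar linear time-invariant controllers, our question becomes boundary interpolation by positive real functions \cite{Agler,Bolotnikov}. In that case the barrier proved below follows from the Burns--Krantz theorem \cite{BurnsKrantz}. It is a relative of Dahlquist's barrier for multistep methods \cite{Dahlquist}, for which trade-offs between stability and error constants are known \cite{Jeltsch}. Sum rules also give lower bounds for linear passive approximation on a band \cite{Cassier,Ivanenko}. These frequency-domain results cover neither a variable inertia nor nonlinear controllers.

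We first show that the question is not settled by \cite{Wang}: the basic controller there, with degree three or more and nonzero transmission gain, is unstable against every sufficiently stiff spring (Theorem 1). For known parameters, we then construct globally passive controllers of every order for damped linear dynamics. Their deviation from the linear response obeys a Taylor-type estimate with no restriction on amplitude or speed (Theorems 2 and 3). For mass--damper--spring models, we characterize when an order above three is attainable with finite gain (Theorem 4). For damped models heavier than the robot, we determine the best remainder at large gain up to constant factors (Theorem 5). The lower bounds are proved in the time domain and apply to nonlinear, time-varying, and adaptive controllers alike. Parametric uncertainty is treated last, with weaker conclusions (Theorem 6).

\section{Equations of Motion of Robot Manipulators}

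We consider the manipulator \cite{Spong}
\begin{equation}\label{robot}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+\tau^\ast
\end{equation}
with joint position $q\in\mathbb R^n$, control torque $\tau$, unmeasured external torque $\tau^\ast$, and smooth coefficients. We assume the following properties, which hold for revolute joints.

\emph{Property 1:} $M(q)$ is symmetric and uniformly positive definite. The functions $M$, $\partial M/\partial q$, and $g$ are bounded.

\emph{Property 2:} $C(q,\dot q)$ is linear in $\dot q$ with bounded coefficients, and $\dot M-2C$ is skew-symmetric.

\emph{Property 3:} $M$, $C$, and $g$ are linear in a parameter vector $\vartheta$. Their values $M_\zeta$, $C_\zeta$, and $g_\zeta$ at any vector $\zeta$ satisfy Properties 1 and 2, except possibly for positive definiteness.

The vector $\vartheta$ is taken to be known in Secs.~4--6. We write $|\cdot|$ for Euclidean and induced norms, $\|\cdot\|_T$ for the norm of $\mathcal L_2[0,T]$, and $p$ for the Laplace variable or $d/dt$. The letter $c$ denotes positive constants that may change from line to line.

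\section{Passivity and the Order of the Remainder}

\subsection{Control Objective}

Let the desired position $q_d$ be smooth and bounded together with its first three derivatives. Put $\Delta q=q-q_d$ and $v=\Delta\dot q$. For $\ell\ge2$, prescribe constant matrices $A_0,\dots,A_\ell$ with $A_0=A_0^T\ge0$, and define the remainder $r$ by
\begin{equation}\label{target}
\sum_{j=0}^{\ell}A_j\Delta q^{(j)}=\tau^\ast+r.
\end{equation}
The leading coefficients may vanish, so a fixed model can be considered at every higher order.

A \emph{motion from rest} is a smooth $\Delta q$ that vanishes near $t=0$. A \emph{controller} is any causal map from such motions to locally square-integrable torques $\tau$. Equation (\ref{robot}) then determines the torque $\tau^\ast$ that produces the motion. For constant $q_d$, let
\[
F=g(q)-A_0\Delta q-A_1v-\tau,
\]
and let $F_\epsilon[\varphi]$ denote $F/\epsilon$ along the motion with $v=\epsilon\varphi$. We impose three conditions, for all $T$ and all motions from rest.

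\emph{C1 (passivity):} $\int_0^Tv^T\tau^\ast dt\ge0$.

\emph{C2 (order $\ell$):} For each $\rho>0$ there is a constant $\gamma$ such that
\begin{equation}\label{order}
\|r\|_T\le\gamma\|\Delta q^{(\ell+1)}\|_T\quad\text{whenever }|\dot q|\le\rho\text{ on }[0,T].
\end{equation}

\emph{C3 (finite gain):} For constant $q_d$, there is a constant $\kappa>0$ such that
\[
\limsup_{\epsilon\to0}\|F_\epsilon[\varphi]-F_\epsilon[\psi]\|_T\le\kappa\|\varphi-\psi\|_T.
\]

Order $\ell$ is \emph{attainable} if, for each constant $q_d$, some controller satisfies C1--C3.

\emph{Remark 1:} C1 allows no initial energy reserve. C3 excludes exact differentiation of the velocity, and $\kappa$ measures the amplification of small velocity noise. C3 follows from C2 for every smooth, finite-dimensional, time-invariant controller that is driven by $(q,\dot q)$ and started at an equilibrium. Indeed, $F_\epsilon[\varphi]$ then tends on bounded intervals to $G(p)\varphi$, where $G$ is the proper rational transfer matrix of the linearization. Since
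\begin{equation}\label{rF}
r=\sum_{j=2}^{\ell}A_j\Delta q^{(j)}-M\ddot q-C\dot q-F,
\end{equation}
C2 gives $G(p)\varphi\in\mathcal L_2$ for all compactly supported $\varphi$. Hence $G$ is stable, and $\kappa$ can be any upper bound on its $H_\infty$ norm.

\subsection{Differential-Cascaded Control in Contact}

The closed loop of the degree-$\ell$ adaptive controller in \cite[Sec.~3.3]{Wang} is
\begin{equation}\label{wang}
\begin{cases}
\alpha(p)\Delta q=\lambda_{\mathcal S}^\ast(p+\lambda_c)[\hat M(q)s]+p^\ell s\\
(p+\lambda_c)[M(q)s-W\Delta\vartheta]=\tau^\ast\\
\dot{\hat\vartheta}=-\Gamma W^Ts.
\end{cases}
\end{equation}
Here $\alpha$ is a monic Hurwitz polynomial of degree $\ell+1$, $s$ is the difference between $\dot q$ and a reference velocity, $\Delta\vartheta=\hat\vartheta-\vartheta$, and $W$ is a regressor filtered by $1/(p+\lambda_c)$ with $\lambda_c>0$.

\emph{Theorem 1:} Let $\ell\ge3$, $\lambda_{\mathcal S}^\ast\ne0$, and $q_d$ be constant, and let $\tau^\ast=-k_e\Delta q$. Then the equilibrium $\Delta q=s=0$, $\hat\vartheta=\vartheta$ of (\ref{wang}) is unstable for all sufficiently large $k_e$.

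\emph{Proof:} Let $M_0$ and $W_0$ be the equilibrium values of $M$ and $W$. The variation of $W$ does not enter the linearization of (\ref{wang}). Eliminating $\Delta\vartheta$ and $\Delta q$, we see that a number $p$ with $\operatorname{Re}p>0$ is an eigenvalue if the matrix
\[
p^\ell I+\lambda_{\mathcal S}^\ast(p+\lambda_c)M_0+k_e^{-1}\alpha(p)(p+\lambda_c)(M_0+W_0\Gamma W_0^T/p)
\]
is singular. As $k_e\to\infty$, its determinant tends locally uniformly to the product of the polynomials $p^\ell+\lambda_{\mathcal S}^\ast m(p+\lambda_c)$ over the eigenvalues $m$ of $M_0$.

The roots of each factor sum to zero, because $\ell\ge3$. If none had positive real part, all would be imaginary, and the factor would be even or odd. This is impossible, since its constant and linear coefficients are nonzero. Hurwitz's theorem therefore gives an eigenvalue with positive real part for large $k_e$, and Lyapunov's first method gives instability. \hfill$\blacksquare$

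\section{Passive Control with Arbitrary Order}

\subsection{Reference Dynamics and Control Torque}

Let $\xi=[\xi_1^T,\dots,\xi_\ell^T]^T$, where $\xi_j\in\mathbb R^n$ will approximate $\Delta q^{(j)}$. Define $E_j$, $S$, and $\mathcal A$ by
\[
E_j^T\xi=\xi_j,\qquad S\xi=[\xi_2^T,\dots,\xi_\ell^T,0]^T,\qquad \mathcal A=[A_1,\dots,A_\ell].
\]
Suppose that a constant symmetric matrix $\Pi$ and a number $\epsilon_0>0$ satisfy, for all $\xi$ and $q$,
\begin{equation}\label{lmi}
\begin{aligned}
D(\xi)&:=\xi_1^T\mathcal A\xi-\xi^T\Pi S\xi\ge0,\\
P(q)&:=\Pi-E_1M(q)E_1^T\ge\epsilon_0I.
\end{aligned}
\end{equation}
The first inequality says that $\Pi$ defines an energy for the linear dynamics along polynomial motions. The second says that this energy exceeds the kinetic energy of the robot. The controller will store the difference.

With $s=v-\xi_1$ and any $\lambda>0$, choose the reference dynamics
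\begin{equation}\label{ref}
\dot\xi=S\xi+P^{-1}Rs,\qquad R=\mathcal A^T-E_2M+E_1(\lambda I-\tfrac12\dot M)
\end{equation}
and the torque
\begin{equation}\label{torque}
\tau=M(\ddot q_d+\xi_2)+C\dot q+g-A_0\Delta q-\mathcal A\xi-(\lambda I+\tfrac12\dot M)s.
\end{equation}
Only $q$ and $\dot q$ are measured. For motions from rest we take $\xi(0)=0$. The robot dynamics become
\begin{equation}\label{loop}
M\dot v=\tau^\ast+M\xi_2-A_0\Delta q-\mathcal A\xi-(\lambda I+\tfrac12\dot M)s.
\end{equation}

\emph{Theorem 2:} Under (\ref{lmi}), the controller (\ref{ref}), (\ref{torque}) satisfies C1--C3 with $\gamma=c(1+\rho)^2$. For continuous $\tau^\ast$, all solutions exist on $[0,\infty)$, and $V=\frac12(v^TMv+\Delta q^TA_0\Delta q+\xi^TP\xi)$ satisfies
\begin{equation}\label{energy}
\dot V=v^T\tau^\ast-\lambda|s|^2-D(\xi).
\end{equation}
If $A_0>0$ and $\tau^\ast=0$, then $\Delta q\to0$ and $\Delta\dot q\to0$ from every initial state.

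\emph{Proof:} From (\ref{ref}) and (\ref{loop}),
\begin{align*}
\dot V={}&v^T\tau^\ast+v^TM\xi_2-v^T\mathcal A\xi-v^T(\lambda I+\tfrac12\dot M)s+\tfrac12v^T\dot Mv\\
&-\tfrac12\xi_1^T\dot M\xi_1+\xi^T\Pi S\xi-\xi_1^TM\xi_2+\xi^TRs.
\end{align*}
Substituting $v=\xi_1+s$ gives
\[
\dot V=v^T\tau^\ast-\lambda|s|^2-D(\xi)+\xi^T[R-\mathcal A^T+E_2M-E_1(\lambda I-\tfrac12\dot M)]s.
\]
The bracket vanishes, which proves (\ref{energy}) and C1. The bound $\dot V\le c\sqrt V|\tau^\ast|$ excludes finite escape.

For a motion from rest, put $e_j=\Delta q^{(j)}-\xi_j$ and $f=\Delta q^{(\ell+1)}$. Then $e_1=s$, $e(0)=0$, and
\begin{equation}\label{error}
\begin{aligned}
\dot e&=Se-P^{-1}Re_1+E_\ell f,\\
r&=\mathcal Ae-Me_2-(\lambda I+\tfrac12\dot M)e_1.
\end{aligned}
\end{equation}
The definitions of $P$ and $R$ give
\[
\tfrac{d}{dt}(\tfrac12e^TPe)=-D(e)-\lambda|e_1|^2+e^TPE_\ell f,
\]
so $\|e_1\|_T^2\le c\|e\|_T\|f\|_T$. Since $(S,E_1^T)$ is observable, there is a constant $G_0$ such that $S-G_0E_1^T$ is Hurwitz. Write
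\[
\dot e=(S-G_0E_1^T)e+(G_0-P^{-1}R)e_1+E_\ell f.
\]
For $|\dot q|\le\rho$ we have $|\dot M|\le c\rho$, and hence $\|e\|_T\le c(1+\rho)\|e_1\|_T+c\|f\|_T$. Combining the two estimates yields
\[
\|e\|_T\le c(1+\rho)^2\|f\|_T,\qquad \|e_1\|_T\le c(1+\rho)\|f\|_T.
\]
C2 now follows from (\ref{error}), and C3 from Remark 1.

Let $A_0>0$ and $\tau^\ast=0$. By (\ref{energy}), all states are bounded and $s\in\mathcal L_2$. Their derivatives are bounded too, so $s\to0$. Every sequence of time shifts of $(\Delta q,\xi)$, with shifts tending to infinity, has a locally uniformly convergent subsequence. Its limit is a bounded solution of $\Delta\dot q=\xi_1$, $\dot\xi=S\xi$. Such a solution is polynomial, hence constant, and so has $\xi=0$. Therefore $\xi\to0$ and $v\to0$. Finally, (\ref{loop}) gives $\frac{d}{dt}(Mv)=-A_0\Delta q+o(1)$, and integration over $[t,t+1]$ gives $\Delta q\to0$. \hfill$\blacksquare$

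\subsection{Damped Linear Dynamics}

We solve (\ref{lmi}) with a weighted Gramian borrowed from high-gain observer theory \cite{Gauthier}. For $B=B^T\ge0$ and $0<\theta\le1$, define the symmetric matrix $\Pi_{B,\theta}$ by
\[
\xi^T\Pi_{B,\theta}\xi=\int_0^\infty e^{-\theta t}w^TBw\,dt,\qquad w(t)=\sum_{j=1}^\ell\frac{(-t)^{j-1}}{(j-1)!}\xi_j.
\]
Replacing $\xi$ by $S\xi$ replaces $w$ by $-\dot w$, so integration by parts gives
\begin{equation}\label{gram1}
2\xi^T\Pi_{B,\theta}S\xi=\xi_1^TB\xi_1-\theta\xi^T\Pi_{B,\theta}\xi.
\end{equation}
The Gram matrix of the monomials with weight $e^{-t}$ is positive definite. Rescaling $t$ therefore gives a constant $c_\ell>0$, depending only on $\ell$, with
\begin{equation}\label{gram2}
\xi^T\Pi_{B,\theta}\xi\ge c_\ell\sum_{j=1}^\ell\theta^{1-2j}\xi_j^TB\xi_j.
\end{equation}

\emph{Theorem 3:} Let $\ell\ge2$ and $A_1+A_1^T\ge2bI$ with $b>0$. Then $\Pi=\Pi_{bI,\theta}$ satisfies (\ref{lmi}) for small $\theta$, so order $\ell$ is attainable. Moreover, let $x$ be smooth and zero near $t=0$, and apply $\tau^\ast=\sum_{j=0}^\ell A_jx^{(j)}$ to the closed loop at rest. Then
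\begin{equation}\label{taylor}
\|\Delta\dot q-\dot x\|_T+|A_0^{1/2}(\Delta q-x)(T)|\le c\|x^{(\ell+1)}\|_T,
\end{equation}
where $c$ is independent of $x$, $T$, and $q_d$.

\emph{Proof:} By (\ref{gram1}) and (\ref{gram2}), $\Pi\ge c_\ell b\theta^{-1}I$ and
\[
D(\xi)\ge\frac b2|\xi_1|^2+\sum_{j=2}^\ell\Big(\frac{c_\ell b}{2}\theta^{2-2j}|\xi_j|^2-|A_j||\xi_1||\xi_j|\Big).
\]
For small $\theta$, (\ref{lmi}) thus holds with $D$ positive definite.

Along the actual motion, regard $M$ and $\dot M$ as given functions of time, so that (\ref{ref}) and (\ref{loop}) are linear. The differences $\tilde q=\Delta q-x$ and $\tilde\xi_j=\xi_j-x^{(j)}$ satisfy the same equations, with $\tau^\ast=0$ and with $-E_\ell x^{(\ell+1)}$ added to (\ref{ref}). Also $\dot{\tilde q}-\tilde\xi_1=s$. The derivation of (\ref{energy}) used no relation between $M(t)$ and the state. Hence the same quadratic form $\tilde V$ in the differences satisfies
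\begin{align*}
\dot{\tilde V}&=-\lambda|s|^2-D(\tilde\xi)-\tilde\xi^TPE_\ell x^{(\ell+1)}\\
&\le-\lambda|s|^2-\tfrac12D(\tilde\xi)+c|x^{(\ell+1)}|^2.
\end{align*}
Integration proves (\ref{taylor}). \hfill$\blacksquare$

\emph{Remark 2:} If $(\sum_jA_jp^j)^{-1}$ is proper and stable, the right side of (\ref{taylor}) is at most $c\|d^{\ell+1}\tau^\ast/dt^{\ell+1}\|_T$. This is a Taylor estimate for the transmission of torque, valid at all amplitudes and speeds. It applies in particular to the linear dynamics $\alpha(p)\Delta q=\lambda_{\mathcal S}^\ast\tau^\ast$ of \cite{Wang} with $\lambda_{\mathcal S}^\ast>0$. Contact with the spring of Theorem 1 is now stable for every $k_e>0$, because $V+\frac12k_e|\Delta q|^2$ does not increase.

\section{The Order Barrier}

In this section and the next, the prescribed dynamics are
\begin{equation}\label{msd}
M_d\Delta\ddot q+B\Delta\dot q+K\Delta q=\tau^\ast+r,
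\end{equation}
with symmetric $M_d>0$, $B\ge0$, and $K\ge0$, and with $q_d$ constant. Put $N(q)=M_d-M(q)$ and $N_0=N(q_d)$.

\subsection{Bounds for Arbitrary Controllers}

The main test motion slows the robot to a stop with constant deceleration. An accurate controller then holds almost no energy, but it still exerts the inertial torque. With finite gain it cannot withdraw this torque at once, so a short extra movement extracts work from it.

\emph{Lemma 1:} Let a controller satisfy C1, C3, and (\ref{order}) for one $\rho>0$. For a unit vector $a$, put $\beta=a^TBa$ and $\mu=|N_0a|$. There is a constant $\bar c>0$, depending only on $\ell$, such that
\begin{equation}\label{low1}
-a^TN_0a\le\bar c(\beta L+\gamma L^{1-\ell})\quad\text{for all }L>0.
\end{equation}
If also $\mu>0$, $\kappa\ge2|B|$, and $\kappa^2\ge\mu|K|$, then
\begin{equation}\label{low2}
\mu^3/\kappa^2\le\bar c(\beta L^3+\gamma L^{3-\ell})\quad\text{for all }L\ge\mu/\kappa.
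\end{equation}

\emph{Proof:} Let $\varphi$ be smooth on $[0,L]$ and zero near $0$, with $\int_0^L\varphi\,dt=0$. Let $\sigma$ be smooth and zero outside $J=[L-\delta,L]$, where $0<\delta<L$. Suppose that $\psi=\varphi+\sigma$ satisfies $\psi(L)=0$.

Along $v=\epsilon\psi$, the kinetic energy vanishes at both ends. Thus C1 and Property 2 give
\[
0\le\tfrac12|K|\Big|\int_J\sigma\,dt\Big|^2+\int_0^L\psi^T(B\psi+F_\epsilon[\psi])\,dt.
\]
By (\ref{order}) and (\ref{rF}), $\limsup_{\epsilon\to0}\|F_\epsilon[\varphi]-N_0\dot\varphi\|_L\le\gamma\|\varphi^{(\ell)}\|_L$. By causality, $F_\epsilon[\psi]-F_\epsilon[\varphi]$ vanishes before $J$, and C3 bounds it on $J$. Writing $\|\cdot\|_J$ for the norm of $\mathcal L_2(J)$, we obtain
\begin{equation}\label{test}
\begin{aligned}
0\le{}&\tfrac12|K|\Big|\int_J\sigma\,dt\Big|^2+\int_0^L\psi^T(B\psi+N_0\dot\varphi)\,dt\\
&+\gamma\|\psi\|_L\|\varphi^{(\ell)}\|_L+\kappa\|\psi\|_J\|\sigma\|_J.
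\end{aligned}
\end{equation}

Below, $\phi$ is a fixed smooth scalar function on $[0,1]$ that has zero mean and vanishes near $0$.

For (\ref{low1}), choose $\phi(1)=1$ and $\varphi(t)=\phi(t/L)a$. Take $|\sigma|\le1$ with $\sigma(L)=-a$, and let $\delta\to0$ in (\ref{test}). This gives
\[
0\le\beta L\|\phi\|_1^2+\tfrac12a^TN_0a+\gamma L^{1-\ell}\|\phi\|_1\|\phi^{(\ell)}\|_1,
\]
where $\|\cdot\|_1$ is the norm of $\mathcal L_2[0,1]$.

For (\ref{low2}), choose instead $\phi(t)=t-1$ on $[\frac12,1]$. Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$ and integral $\frac12$. Set
\[
\delta=\frac{\mu}{16\kappa},\qquad\varphi(t)=L\phi(t/L)a,\qquad\sigma(t)=-\delta\chi\Big(\frac{L-t}{\delta}\Big)\frac{N_0a}{\mu}.
\]
On $J$ we have $\varphi=(t-L)a$. Therefore
\[
\int_0^L\psi^TN_0\dot\varphi\,dt=-\tfrac12\mu\delta^2,\qquad\Big|\int_J\sigma\,dt\Big|=\tfrac12\delta^2.
\]
Moreover, $\|\sigma\|_J\le\delta^{3/2}$, $\|\psi\|_J\le2\delta^{3/2}$, $\|\psi\|_L\le cL^{3/2}$, and $\|\varphi^{(\ell)}\|_L\le cL^{3/2-\ell}$. The damping term is at most $c\beta L^3+2|B|\delta^3$. Hence (\ref{test}) yields
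\[
\tfrac12\mu\delta^2\le(\tfrac18|K|\delta+2|B|+2\kappa)\delta^3+c(\beta L^3+\gamma L^{3-\ell}),
\]
with $c$ depending only on $\ell$. The first term on the right is at most $4\kappa\delta^3=\frac14\mu\delta^2$. Since $\frac14\mu\delta^2=\mu^3/(1024\kappa^2)$, this proves (\ref{low2}). \hfill$\blacksquare$

\subsection{Attainable Orders}

\emph{Theorem 4:} For the dynamics (\ref{msd}), the following statements hold.
\begin{enumerate}
\item[(a)] An order $\ell\ge4$ is attainable if and only if $M(q)a=M_da$ for all $q$ and all $a\in\ker B$.
\item[(b)] Each of the orders $2$ and $3$ is attainable if $N(q)$ is uniformly positive definite on $\ker B$, and only if every $N(q)$ is positive semidefinite on $\ker B$.
\end{enumerate}
In particular, if $B$ is singular and $N(q)$ is uniformly positive definite, the highest attainable order is three.

\emph{Proof:} For necessity, take a unit vector $a\in\ker B$, so that $\beta=0$. Letting $L\to\infty$ in (\ref{low1}) gives $a^TN_0a\ge0$. If $\ell\ge4$ and $N_0a\ne0$, increase $\kappa$ until (\ref{low2}) applies; this preserves C3. Letting $L\to\infty$ gives a contradiction. Since $q_d$ is arbitrary, both necessary conditions follow.

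For sufficiency, write $\Pi=E_1M_dE_1^T+\Pi_0$. The design of Sec.~4.1 becomes
\begin{align*}
P&=\Pi_0+E_1NE_1^T,\qquad D(\xi)=\xi_1^TB\xi_1-\xi^T\Pi_0S\xi,\\
R&=E_2N+E_1(B+\lambda I+\tfrac12\dot N),\\
\tau&=C\dot q+g-K\Delta q-B\xi_1-N\xi_2-(\lambda I-\tfrac12\dot N)s.
\end{align*}

In case (a), the symmetric matrices $B$, $N$, and $\dot N=-\dot M$ annihilate $\ker B$ and take values in the range of $B$. Restrict each $\xi_j$ to this range. Put $s=v_B-\xi_1$, where $v_B$ is the orthogonal projection of $v$ onto it, and take $\Pi_0=\Pi_{B,\theta}$. Then $D\ge0$ by (\ref{gram1}). By (\ref{gram2}), $P$ is uniformly positive definite on the restricted space for small $\theta$. The component $v-v_B$ is orthogonal to $s$ and is annihilated by $B$, $N$, and $\dot M$. Consequently (\ref{energy}) and (\ref{error}) remain valid, with $e_j=v_B^{(j-1)}-\xi_j$ and $f=v_B^{(\ell)}$. The proof of Theorem 2 gives C1--C3.

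In case (b), let $a^TNa\ge\nu|a|^2$ on $\ker B$ with $\nu>0$. Choose
\[
\xi^T\Pi_0\xi=\xi^T\Pi_{B,\theta}\xi+\big[|\xi_2|^2-2\xi_1^T\xi_3+\eta|\xi_3|^2\big],
\]
omitting the terms with $\xi_3$ if $\ell=2$. The bracket is constant along $\dot\xi=S\xi$, so again $D\ge0$. Since $N$ is bounded, $N+c_\ell\theta^{-1}B\ge\frac\nu2I$ for small $\theta$. By (\ref{gram2}), $P$ is then uniformly positive definite for $\eta>2/\nu$, and Theorem 2 applies. \hfill$\blacksquare$

\emph{Remark 3:} If $B=0$ and $M(q)$ is not constant, no choice of $M_d$ permits order four. As an illustration of order three, take $n=1$, $B=0$, $N=1$, $\eta=2$, and $\lambda=1$. The controller is then $F=G(p)v$, with $d(p)=p^3+2p^2+p+1$ and
\[
G(p)=\frac{p^3+p^2+p}{d(p)}=p-\frac{p^3(p+1)}{d(p)},\qquad\operatorname{Re}G(i\omega)=\frac{\omega^6}{|d(i\omega)|^2}.
\]

\section{Passive Control with an Optimal Remainder}

Theorem 3 does not say how small the remainder can be made. Assume now that $B$ has least eigenvalue $b>0$, that $\nu_1I\le N(q)\le\nu_2I$ with $\nu_1>0$, and that $\ell\ge3$.

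We attach a virtual inertia $N(q)$ through a stiff coupling, as in \cite{ColgateStanley}, and correct the lag of the coupling on a slower time scale. For $\theta>0$, let
\[
H(p)=1-\frac{p^{\ell-1}(p+\ell\theta)}{(p+\theta)^\ell},\qquad h=p(p+\theta)H(p)v.
\]
Since $H$ has relative degree two, the filter from $v$ to $h$ is proper and stable. By scaling, its $H_\infty$ norm is $c_0\theta^2$, where $c_0$ depends only on $\ell$. For a design gain $k>0$, choose
\begin{equation}\label{theta}
\theta=(bk^2/c_0^2)^{1/3}.
\end{equation}
With $s=\dot q-z$, $u=N(q)s$, and zero initial states, define
\begin{equation}\label{fast}
\begin{cases}
\dot z=y+ku+\frac12N^{-1}\dot Ns\\
\dot y=-\theta y+k^2u+h\\
\tau=C\dot q+g-K\Delta q-Bv-N(y+ku)+\frac12\dot Ns.
\end{cases}
\end{equation}
Substitution gives a closed loop of differential-cascaded form,
\begin{equation}\label{cascade}
\begin{cases}
M_d\dot v+Bv+K\Delta q=\tau^\ast+\dot u\\
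\dot u=N(\dot v-y-ku)+\frac12\dot Ns,
\end{cases}
\end{equation}
so that $r=\dot u$.

Fix $\rho>0$. Let $\gamma_\ell^\ast(\kappa)$ be the infimum of $\gamma$ in (\ref{order}) over all controllers that satisfy C1, and C3 with gain $\kappa$.

\emph{Theorem 5:} Under the assumptions of this section, there are $c_1,c_2>0$, depending only on $\ell$, $M(\cdot)$, and $M_d$, such that
\[
c_1b^{1-\ell/3}\kappa^{-2\ell/3}\le\gamma_\ell^\ast(\kappa)\le c_2b^{1-\ell/3}\kappa^{-2\ell/3}
\]
for all sufficiently large $\kappa$. The threshold for $\kappa$ may depend also on $B$, $K$, and $\rho$. The controller (\ref{fast}) achieves the upper bound.

\emph{Proof:} For the lower bound, let $a$ be a unit eigenvector of $B$ with eigenvalue $b$, so that $\mu\ge\nu_1$. The choice $L=\mu(2\bar cb\kappa^2)^{-1/3}$ is admissible in (\ref{low2}) for large $\kappa$. It gives $\gamma\ge b\mu^\ell(2\bar cb\kappa^2)^{-\ell/3}$.

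For the upper bound, constants $c$ depend only on $\ell$, $M(\cdot)$, and $M_d$. By (\ref{theta}), we may take $k$ so large that $\theta\ge\rho$ and $\theta/k$ is as small as needed.

We first verify passivity. Let
\[
V=\tfrac12(v^TMv+z^TNz+\Delta q^TK\Delta q+k^{-2}|y|^2).
\]
Use $v^TMv+z^TNz=v^TM_dv-2v^Tu+s^TNs$ and $\frac{d}{dt}(\frac12s^TNs)=u^T(\dot v-y-ku)$. Then (\ref{fast}) and (\ref{cascade}) give
\begin{align*}
\dot V&=v^T\tau^\ast-v^TBv-k|u|^2+k^{-2}(y^Th-\theta|y|^2)\\
&\le v^T\tau^\ast-b|v|^2+|h|^2/(4\theta k^2).
\end{align*}
By (\ref{theta}), the integral of the last term is at most $\frac b4\|v\|_T^2$. This proves C1.

Next we bound the gain. In the linearization, $F=N_0(y+ku)$. Along an eigenvector of $N_0$ with eigenvalue $\nu$, the transfer function from $v$ to $F$ is
\[
\nu pH(p)+\nu[1-H(p)]\frac{\nu kp(p+\theta+k)}{p^2+(\theta+\nu k)p+\nu k(\theta+k)}.
\]
The $H_\infty$ norms of $pH$ and $1-H$ are at most $c\theta$ and $c$. The fraction is $k$ times a proper stable function of $p/k$. This function depends continuously on $(\nu,\theta/k)$ in the compact set $[\nu_1,\nu_2]\times[0,1]$. Hence C3 holds with gain $c_3k$, for a constant $c_3$ of the stated type.

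It remains to bound the remainder. Define
\[
f=\ddot v+\theta\dot v-h=\frac{p+\ell\theta}{(p+\theta)^{\ell-1}}v^{(\ell)}.
\]
Since $\ell\ge3$,
\begin{equation}\label{fbound}
\theta\|f\|_T+\|\dot f\|_T\le2\ell\theta^{3-\ell}\|v^{(\ell)}\|_T.
\end{equation}
Put $X_1=\dot v-y-ku$ and $X_2=f/k-ku$. Then $r=NX_1+\frac12\dot Ns$, and $X=[X_1^T,X_2^T]^T$ satisfies $X(0)=0$ and $\dot X=k\Phi(N)X+w$, where
\[
\Phi(N)=\begin{bmatrix}-N&I\\-N&0\end{bmatrix},\qquad
w=\begin{bmatrix}-\theta(X_1+ku)-\frac k2\dot Ns\\ \dot f/k-\frac k2\dot Ns\end{bmatrix}.
\]
We have $k|u|\le|X|+|f|/k$ and $|\dot Ns|\le c\rho|u|\le c\theta|u|$. Therefore
\[
|w|\le c\theta|X|+c(\theta|f|+|\dot f|)/k,\qquad |r|\le c|X|+c\theta|f|/k^2.
\]

The eigenvalues of $\Phi(N)$ solve $p^2+\nu p+\nu=0$, where $\nu$ is an eigenvalue of $N$. Thus $\Phi(N)$ is Hurwitz. The solution $Q(N)>0$ of $\Phi^TQ+Q\Phi=-I$ is smooth on the compact set $\nu_1I\le N\le\nu_2I$, so $|Q|\le c$ and $|\dot Q|\le c\theta$. It follows that
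\[
\tfrac{d}{dt}(X^TQX)\le-(k-c\theta)|X|^2+c|X|(\theta|f|+|\dot f|)/k.
\]
For $c\theta\le k/2$, integration gives $\|X\|_T\le ck^{-2}(\theta\|f\|_T+\|\dot f\|_T)$. With (\ref{fbound}) and (\ref{theta}),
\[
\|r\|_T\le ck^{-2}\theta^{3-\ell}\|v^{(\ell)}\|_T\le cb^{1-\ell/3}k^{-2\ell/3}\|\Delta q^{(\ell+1)}\|_T.
\]
Taking $k=\kappa/c_3$ completes the proof. \hfill$\blacksquare$

\emph{Remark 4:} The exponent $2\ell/3$ is caused by passivity. If C1 is dropped, the choice
\[
F=N(q)\,p\big[1-(p/(p+k))^{\ell-1}\big]v-C\dot q
\]
has gain at most $ck$ and $\gamma\le ck^{1-\ell}$. The exponents agree at $\ell=3$ and differ at every higher order. For passive controllers, the frequency scale of the expansion is thus $(b\kappa^2)^{1/3}$ rather than $\kappa$.

\emph{Remark 5:} Theorem 3 also permits a damped model lighter than the robot, but high gain then cannot make the remainder small. If $a^TN_0a=-m<0$, the choice $L=m/(2\bar c\beta)$ in (\ref{low1}) gives $\gamma\ge\beta[m/(2\bar c\beta)]^\ell$ for every $\kappa$.

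\section{Adaptive Control}

We return to the general dynamics (\ref{target}) and a time-varying $q_d$, with $A_0>0$ and $A_1+A_1^T>0$. Let $\vartheta$ lie in a known bounded set. Choose a smooth bounded map $\pi$ that has bounded derivative and equals the identity on this set. Use the gradient law of Slotine and Li \cite{SlotineLi} with the velocity error,
\[
\dot{\hat\vartheta}=-\Gamma Y^Tv,\qquad Y\vartheta=M(q)\ddot q_d+C(q,\dot q)\dot q_d+g(q),
\]
where $\Gamma=\Gamma^T>0$. Put
\[
\bar\vartheta=\pi(\hat\vartheta),\qquad\bar M=M_{\bar\vartheta}(q),\qquad\bar C=C_{\bar\vartheta}(q,\dot q)+\tfrac12M_{\dot{\bar\vartheta}}(q).
\]
Then $\dot{\bar M}-2\bar C$ is skew-symmetric, and neither term involves $\ddot q$.

The construction of $\Pi$ in Theorem 3 used only the symmetry and boundedness of $M$. For small $\theta$, (\ref{lmi}) therefore holds with $\bar M$ in place of $M$, even if $\bar M$ is singular. Make this replacement in (\ref{ref}), write $\bar P=\Pi-E_1\bar ME_1^T$, and apply
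\begin{equation}\label{adaptive}
\tau=Y\hat\vartheta+\bar Cv+\bar M\xi_2-A_0\Delta q-\mathcal A\xi-(\lambda I+\tfrac12\dot{\bar M})s.
\end{equation}

\emph{Theorem 6:} This adaptive controller has the following properties.
\begin{enumerate}
\item[(a)] Identity (\ref{energy}) holds with
\[
V=\tfrac12(v^TMv+\Delta q^TA_0\Delta q+\xi^T\bar P\xi+\Delta\vartheta^T\Gamma^{-1}\Delta\vartheta).
\]
\item[(b)] C2 holds for $r-r_a$ in place of $r$, where
\[
r_a=Y\Delta\vartheta+(\bar M-M)\dot v+(\bar C-C)v.
\]
\item[(c)] If $\tau^\ast=0$, all states are bounded, $\Delta\dot q\to0$, and $A_0\Delta q-Y\Delta\vartheta\to0$. If $[I,Y]$ is also persistently exciting along the motion, then $\Delta q\to0$ and $\hat\vartheta\to\vartheta$.
\end{enumerate}

\emph{Proof:} The closed loop is
\[
M\dot v+(C-\bar C)v=\tau^\ast+Y\Delta\vartheta+\bar M\xi_2-A_0\Delta q-\mathcal A\xi-(\lambda I+\tfrac12\dot{\bar M})s.
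\]
We have $\frac{d}{dt}(\frac12v^TMv)=v^T(M\dot v+Cv)$ and $v^T\bar Cv=\frac12v^T\dot{\bar M}v$. The adaptation law cancels $v^TY\Delta\vartheta$. The remaining terms are those in the proof of Theorem 2 with $\bar M$ for $M$, which proves (a).

Likewise, (\ref{error}) holds with $\bar M$ for $M$ and $r-r_a$ for $r$. When $|\dot q|\le\rho$, the matrix $\dot{\bar M}$ is bounded independently of $\hat\vartheta$. The estimates following (\ref{error}) therefore give (b).

For (c), the argument in Theorem 2 gives boundedness, $\xi\to0$, and $v\to0$. Put $Z=[-(A_0\Delta q)^T,\Delta\vartheta^T]^T$. Then $\frac{d}{dt}(Mv)=[I,Y]Z+o(1)$. Thus the integral of $[I,Y]Z$ over $[t,t+\delta]$ tends to zero for each $\delta>0$. Its derivative is bounded, so $[I,Y]Z\to0$. Since also $\dot Z\to0$, persistent excitation with window $T_0$ gives
\[
c|Z(t)|^2\le\int_t^{t+T_0}|[I,Y(t')]Z(t)|^2dt'\to0.
\]
This proves (c). \hfill$\blacksquare$

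\emph{Remark 6:} The term $r_a$ vanishes when the estimate is held at $\vartheta$. Thus (b) is a certainty-equivalence statement, as in \cite{Wang}; we do not claim that $r_a$ decays under a sustained torque. Unlike the tracking results in \cite{Wang}, our proof of position convergence needs excitation. If $q_d$ is constant and gravity is compensated exactly, one may take $Y=0$, and C1 then holds for every fixed inertia estimate.

\section{Conclusion}

For a manipulator with known parameters, passivity is compatible with a remainder of any order when the prescribed linear dynamics are damped. For a mass--damper--spring model uniformly heavier than the robot, one undamped direction limits finite-gain passive control to order three. With full damping, the optimal constant at order $\ell\ge3$ scales as $b^{1-\ell/3}\kappa^{-2\ell/3}$ for large gain. Two questions are left open: orders two and three when $M_d-M(q)$ is only semidefinite on $\ker B$, and passive adaptive position tracking without excitation.

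\end{document}
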